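\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Dh}{\overline{D^{1/2}}}

\title{Square-root degree bounds for average causal effects under interference: Sequential designs and corrected weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under neighborhood interference, the potential outcomes that define an average causal effect cannot all be observed together. Existing variance guarantees measure this obstacle by the second moment of the degrees of a conflict graph, or by its largest eigenvalue. We construct a sequential independent-set design and an exactly unbiased estimator that match the eigenvalue guarantee on every graph and can improve on it by a power of the population size $n$. Suppose that conflict neighborhoods have bounded pairwise overlap. Then, for bounded outcomes, $n$ times the variance is at most a constant times the average \emph{square root} of the degrees, plus an ordering cost that never exceeds the degeneracy. We prove that the square-root term is necessary on every graph, for every design and every unbiased estimator. For outcomes with bounded mean square, the square root of the maximum degree plays the same role. These bounds determine the minimax rate of an individual network whenever the square-root term dominates. On explicit graphs with bounded mean-square outcomes, the guarantee improves from $n^{-5/8}$ to the optimal $n^{-3/4}$ for the direct effect, and from $n^{-1/2}$ to the optimal $n^{-2/3}$ for the total effect. When the ordering cost dominates, the design reduces it by a logarithmic factor, which is best possible in general.
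\end{abstract}

\noindent\textbf{Keywords:} causal inference, interference, conflict graphs, experimental design, minimax risk

\tableofcontents

\section{Introduction}

When units interfere, an assignment that reveals a potential outcome of one unit can hide potential outcomes of many others. An experiment for an average causal effect (ACE) must therefore ration observations among units, and its estimator must account for the rationing. The attainable precision depends on how both steps use the interference graph.

A substantial literature pairs graph-aware designs with inverse-probability weights \citep{ugander,aronow}. Its guarantees can be compared through the \emph{conflict graph} of \citet{cgd}, which joins two units when their target exposures can be incompatible. Write $D_i$ for the degree of unit $i$ in this graph. \citet{kar} show that classical designs can have variance exponential in the degree. They construct independent-set designs for the direct and total effects with variance $O(n^{-2}\sum_iD_i^2)$ on every graph. On locally tree-like $d$-regular graphs their rates are $d/n$ and $d^2/n$. The Conflict Graph Design of \citet{cgd} attains $O(\lambda/n)$, where $\lambda$ is the largest eigenvalue of the conflict graph. \citet{khs} improve that bound by deleting vertices at the cost of bias. They also prove lower bounds involving the independence number and the square root of a critical degree, and a polynomial gap can remain between their bounds. \citet{ka} develop a minimax theory for general exposure mappings, including an ordered-proposal design and lower bounds specific to unbiased estimators.

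We show that much of the eigenvalue's contribution can be avoided. The eigenvalue enters because selecting one unit removes all of its conflicting units from the sample at once. Their weights must then vanish, but the weights of the remaining units may respond in any mean-preserving way. This freedom replaces the adjacency matrix by a matrix that agrees with it on the edges and may have a much smaller norm. Theorem~\ref{thm:main} converts such a matrix into a design and an unbiased estimator, for any graph and any ACE.

When two conflict neighborhoods share a bounded number of units, we construct the matrix explicitly. For bounded outcomes the resulting variance is
\[
O\Big(\frac1{n^2}\sum_i\sqrt{D_i}+\frac{\bar\kappa}{n}\Big),
\]
where the ordering cost $\bar\kappa$ is at most both the average degree and the degeneracy. The first term is a lower bound for unbiased estimation on every graph (Theorem~\ref{thm:minimax}). The second can be divided by a logarithm whenever it dominates (Theorem~\ref{thm:rates}). A parallel result shows that, under bounded overlap, the critical-degree lower bound of \citet{khs} is attained up to an additive degeneracy term. We assume no regularity, expansion, or random model for the graph.

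Several ingredients have earlier sources. Resolving conflicts along an ordering is due to \citet{cgd}. Raising the selection probabilities of surviving vertices goes back to \citet{johansson}, and our one-pass rule is a capped variant of the process that \citet{martinsson} uses for fractional coloring. Logarithmic gains in the \emph{size} of independent sets are classical for triangle-free graphs \citep{aks} and are known under small codegrees \citep{cjms}. Estimation also requires control of the whole covariance matrix. \citet{liwager} remove leading eigenvectors from an estimator of an indirect effect under a graphon model, and \citet{zhao} studies control variates for Horvitz--Thompson estimators under interference. Our correction has the form of a Riesz product. Its construction uses the truncation and iteration argument of \citet{hm}, with a fourth-moment estimate of the type studied by \citet{harcharras}.

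Section~\ref{sec:setup} fixes notation. Section~\ref{sec:design} presents the design, the estimator, and the variance bounds, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:implications} specializes to direct and total effects, and Section~\ref{sec:discussion} describes what remains open. Proofs are collected in the appendices.

\section{Potential outcomes and conflict graphs}
\label{sec:setup}

There are $n$ units and a binary assignment $\mathbf z\in\{0,1\}^n$. Potential outcomes are fixed, and all randomness comes from the design. The letter $C$ denotes an absolute constant that may change from line to line. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\ell(x)=\max\{1,\log x\}$, with $\ell(0)=1$.

\subsection{Average causal effects}

Let $G$ be a known undirected interference graph with neighborhoods $N_i$, and put $\mathcal C_i=\{i\}\cup N_i$.

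\begin{assumption}[Neighborhood interference]
The potential outcome $Y_i(\mathbf z)$ depends on $\mathbf z$ only through $\mathbf z_{\mathcal C_i}$.
\end{assumption}

For each unit, fix two distinct \emph{target patterns} $\mathbf z_i^+,\mathbf z_i^-\in\{0,1\}^{\mathcal C_i}$, with potential outcomes $y_i^+$ and $y_i^-$. The estimand is
\[
\tau=\frac1n\sum_{i=1}^n(y_i^+-y_i^-).
\]
For the direct treatment effect (DTE), $\mathbf z_i^+$ treats only $i$. For the total treatment effect (TTE), it treats all of $\mathcal C_i$. In both cases $\mathbf z_i^-=\mathbf 0$. Our upper bounds also hold under any correctly specified exposure mapping, by choosing one pattern to represent each target exposure.

We consider two classes of potential-outcome tables:
\[
\mathcal Y_\infty=\Big\{\max_i|y_i^\pm|\le M\Big\},
\qquad
\mathcal Y_2=\Big\{\frac1n\sum_i(y_i^\pm)^2\le M^2\text{ for each arm}\Big\}.
\]
The first is the setting of \citet{kar}. The second is larger and is the setting of \citet{cgd}.

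\subsection{Degrees, overlap, and orderings}

Two patterns are \emph{incompatible} if they disagree on a common coordinate.

\begin{definition}[Conflict graph]
Let $H_i$ be the set of units that have a target pattern incompatible with a target pattern of $i$. Note that $i\in H_i$. The conflict graph $H$ joins distinct units $i,j$ when $j\in H_i$.
\end{definition}

For the DTE, $H=G$. For the TTE, $H$ joins units at distance one or two in $G$. Put $D_i=|H_i|$ and
\[
\Delta=\max_iD_i,\qquad
\bar D=\frac1n\sum_iD_i,\qquad
\Dh=\frac1n\sum_i\sqrt{D_i}.
\]
The \emph{overlap} $s$ is the least positive integer with $|H_i\cap H_j|\le s$ for all $i\ne j$. Let $\lambda$ be the largest eigenvalue of the matrix $(\mathbf 1\{j\in H_i\})_{ij}$.

Given an ordering of the units, let $P_i$ be the set of members of $H_i$ that strictly precede $i$, and define
\[
A_{ij}=\mathbf 1\{j\in P_i\},\qquad
\kappa_j=\max\{|P_i|:j\in P_i\}.
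\]
We set $\kappa_j=0$ if $j$ precedes none of its neighbors. Let $\kappa$ and $\bar\kappa$ be the minima over orderings of $\max_j\kappa_j$ and $n^{-1}\sum_j\kappa_j$, respectively. Then $\kappa$ is the degeneracy of $H$, that is, the largest minimum degree of a subgraph. Hence $\kappa\le\lambda$. Ordering by decreasing degree gives $\kappa_j\le D_j$, so
\[
\bar\kappa\le\min\{\kappa,\bar D\}.
\]

\section{Design-based estimation with corrected weights}
\label{sec:design}

\subsection{A sequential independent-set design}

The procedure takes three inputs: an ordering, a cost $k_i$ that governs how rarely unit $i$ is sampled, and a correction matrix.

\begin{definition}[Plan]
\label{def:plan}
Let $0<\eta\le1$. An \emph{$\eta$-plan} consists of an ordering, costs $k_i\ge1/\eta$, and a real $n\times n$ matrix $K$ such that
\begin{enumerate}[label=(\roman*)]
\item $\sum_{j\in P_i}1/k_j\le1$ for every $i$;
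\item $K_{ij}=0$ for $j\in H_i$, and $\sum_jK_{ij}^2/k_j\le\eta^2$ for every $i$;
\item the matrix with entries $(A_{ij}-K_{ij})/\sqrt{k_ik_j}$ has norm at most $\eta$.
\end{enumerate}
\end{definition}

Given a plan, label the units $1,\dots,n$ in its order. Let $L>0$ be the solution of $Le^{2L}=1/(8\sqrt\eta)$.

\paragraph{Design (SIS).}
\begin{enumerate}[label=(\arabic*)]
\item For $i=1,\dots,n$ in turn, compute
\[
b_i=\prod_{j\in P_i}\frac{1-\xi_j}{1-p_j},\qquad
p_i=\frac L{k_i}\min\{b_i,e^{2L}\},
\]
and draw $\xi_i\sim\mathrm{Bernoulli}(p_i)$. Units with $\xi_i=1$ are called \emph{egos}.
\item Draw independent fair signs $R_i$. For each ego $i$, impose $\mathbf z_i^+$ on $\mathcal C_i$ if $R_i=1$, and impose $\mathbf z_i^-$ otherwise.
\item Give control to every unit whose treatment is still unspecified.
\end{enumerate}

The probabilities satisfy $p_i\le\sqrt\eta/8$. If $P_i$ contains an ego, then $p_i=0$. The egos therefore form an independent set of $H$, and the patterns in step (2) agree wherever they meet.

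Put $\chi_j=(\xi_j-p_j)/(1-p_j)$. The corrected weights and the estimator are
\begin{equation}
\label{eq:estimator}
W_i=\frac{\xi_ib_i}{p_i}\prod_{j=1}^n(1+K_{ij}\chi_j),
\qquad
\hat\tau=\frac2n\sum_{i=1}^nW_iR_iY_i^{\mathrm{obs}},
\end{equation}
with $W_i=0$ for non-egos. The factor $b_i/p_i$ is a sequential inverse-probability weight. The product adjusts it according to which non-conflicting units were selected.

\begin{theorem}[Variance of the corrected estimator]
\label{thm:main}
For every interference graph, every ACE, and every $\eta$-plan, the estimator \eqref{eq:estimator} is design-unbiased under SIS, and
\[
\Var(\hat\tau)\le\frac{400}{n^2\,\ell(1/\eta)}\sum_{i=1}^nk_i\{(y_i^+)^2+(y_i^-)^2\}.
\]
\end{theorem}

\noindent See Appendix~\ref{app:main} for the proof. The theorem combines two gains. The correction allows condition (iii) to hold with smaller costs. A small $\eta$ then allows each unit to be sampled about $\log(1/\eta)$ times more often than its cost suggests.

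\begin{remark}[Computation]
The egos are drawn in one pass over $H$, without using $K$. For a fixed ordering and fixed costs, the conditions on $K$ are convex. Unbiasedness uses only the zero pattern in (ii), so numerical error in the other entries introduces no bias.
\end{remark}

\subsection{Construction of the correction}

The norm of a matrix is at least the norm of each of its rows and columns. The next lemma shows that, if the entries outside the conflict graph may be chosen freely, this lower bound is attained within a factor of order $\sqrt s$. We write $U_i$ for row $i$ of a matrix $U$.

\begin{lemma}[Matrix completion under bounded overlap]
\label{lem:completion}
Let $U$ be supported on $\Omega=\{(i,j):j\in H_i\}$, with all row and column norms at most $\sigma$. For every $0<\theta\le1/2$ there is a matrix $X$ that equals $U$ on $\Omega$ and satisfies
\[
\|X\|\le\frac{2\sqrt{2s}\,\sigma}{\theta},
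\qquad
\|X_i-U_i\|\le2\theta\|U_i\|\quad\text{for every }i.
\]
\end{lemma}

\begin{proposition}[Plans from local degrees]
\label{prop:plans}
Suppose that positive numbers $m_i$ satisfy $\sum_{j\in H_i}1/m_j\le m_i$ for every $i$. For every ordering and every $f\ge1$, there is an $f^{-1/2}$-plan with that ordering and costs
\[
k_i=\kappa_i+f\sqrt{32s}\,m_i.
\]
\end{proposition}

\noindent Appendix~\ref{app:completion} proves both statements.

\subsection{Variance bounds in terms of the graph}

For $x>0$ and $y\ge0$, define
\[
\Psi(x,y)=x+\frac{y}{\ell(y/x)}.
\]
This function is nondecreasing in each argument and is at most $x+y$.

\begin{theorem}[Square-root degree bounds]
\label{thm:rates}
For every interference graph and every ACE, each of the following bounds is attained by SIS and the unbiased estimator \eqref{eq:estimator}, for a suitable plan:
\begin{align}
\sup_{\mathcal Y_\infty}\Var(\hat\tau)&\le\frac{CM^2}n\min\Big\{\bar D,\ \Psi\big(\sqrt s\,\Dh,\bar\kappa\big)\Big\},\label{eq:bounded}\\
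\sup_{\mathcal Y_2}\Var(\hat\tau)&\le\frac{CM^2}n\min\Big\{\lambda,\ \Psi\big(\sqrt{s\Delta},\kappa\big)\Big\}.\label{eq:square}
\end{align}
\end{theorem}

\noindent The plans are listed in Appendix~\ref{app:rates}. The terms $\bar D$ and $\lambda$ come from $K=0$, and the latter is the guarantee of \citet{cgd}. Since $\bar D\le\lambda$, neither bound is ever worse than that guarantee in order. The $\Psi$ terms are the improvement. The eigenvalue can be of order $\sqrt{\kappa\Delta}$ even when $s=2$, and \eqref{eq:square} replaces this product by at most the sum $\kappa+\sqrt{2\Delta}$.

\section{Lower bounds and minimax rates}
\label{sec:lower}

Let $\mathcal R_2$ be the infimum, over all designs and all estimators, of the worst-case mean squared error on $\mathcal Y_2$. Let $\mathcal R_2^{\mathrm u}$ and $\mathcal R_\infty^{\mathrm u}$ be the corresponding risks on $\mathcal Y_2$ and $\mathcal Y_\infty$ for estimators that are unbiased on the class. Estimators may be nonlinear and may use the auxiliary randomness of the design.

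Following \citet{khs}, define the \emph{critical degree} $\Delta_*$ as the largest integer $k$ such that at least $\sqrt k$ units have $D_i\ge k$.

\begin{theorem}[Two-sided bounds on every graph]
\label{thm:minimax}
For every interference graph and every ACE,
\begin{align}
\tfrac12\Dh&\ \le\ n\mathcal R_\infty^{\mathrm u}/M^2\ \le\ C\,\Psi\big(\sqrt s\,\Dh,\bar\kappa\big),\label{eq:mm1}\\
\tfrac12\sqrt\Delta&\ \le\ n\mathcal R_2^{\mathrm u}/M^2\ \le\ C\,\Psi\big(\sqrt{s\Delta},\kappa\big),\label{eq:mm2}\\
\tfrac18\sqrt{\Delta_*}&\ \le\ n\mathcal R_2/M^2\ \le\ C\,\Psi\big(\sqrt{s\Delta_*},\kappa\big).\label{eq:mm3}
\end{align}
For the DTE one also has $\mathcal R_\infty^{\mathrm u}\ge M^2/\{2\alpha(G)\}$, where $\alpha(G)$ is the independence number.
\end{theorem}

\noindent Appendix~\ref{app:lower} contains the proof. Up to constants, the lower bounds in terms of $\Delta_*$ and $\alpha(G)$ are due to \citet{khs}. The lower bound in \eqref{eq:mm2} follows from the two-table argument of \citet{kar} and \citet{ka}. We include short proofs of these for completeness. The new statements are the three upper bounds and the lower bound in \eqref{eq:mm1}.

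\begin{corollary}[Minimax rates of individual networks]
\label{cor:exact}
Along any sequence of problems with $s=O(1)$,
\begin{align*}
\mathcal R_\infty^{\mathrm u}&\asymp M^2\,\Dh/n&&\text{if }\bar\kappa=O(\Dh),\\
\mathcal R_2^{\mathrm u}&\asymp M^2\sqrt\Delta/n&&\text{if }\kappa=O(\sqrt\Delta),\\
\mathcal R_2&\asymp M^2\sqrt{\Delta_*}/n&&\text{if }\kappa=O(\sqrt{\Delta_*}).
\end{align*}
\end{corollary}

\noindent This follows from Theorem~\ref{thm:minimax} and $\Psi(x,y)\le x+y$.

\section{Implications for direct and total effects}
\label{sec:implications}

We take $M=1$ in this section. Supporting calculations appear in Appendix~\ref{app:examples}.

\subsection{Polynomial gains under heterogeneous conflict degrees}

\begin{example}[Influencers and followers]
\label{ex:influencers}
Let $G$ be a bipartite graph between influencers and followers, with bounded overlap. Suppose that each follower has $d\ge1$ neighbors and that influencers have at least $d^{3/2}$ neighbors on average. Placing the influencers first gives $\bar\kappa\le\sqrt d$, and $\Dh\asymp\sqrt d$. For the DTE, therefore,
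\[
\mathcal R_\infty^{\mathrm u}\asymp\sqrt d/n,
\]
however large the influencers' degrees are. In comparison, $\bar D\asymp d$ and $\lambda\ge d^{5/4}$.
\end{example}

\begin{example}[Points and lines]
\label{ex:affine}
For a prime power $q$, let $G$ be the incidence graph of the points and lines of the affine space $\mathbb F_q^3$. Then $n\asymp q^4$. For the DTE,
\[
\lambda\asymp q^{3/2},\qquad
\mathcal R_2\asymp\mathcal R_2^{\mathrm u}\asymp q/n,\qquad
\mathcal R_\infty^{\mathrm u}\asymp\sqrt q/n.
\]
\end{example}

\begin{example}[A nearly regular interference graph]
\label{ex:flags}
Take a projective plane of order $q$. Create one unit for each point, one for each incident point--line pair, and $q+1$ copies of each line. Join each incident pair to its point and to all copies of its line. Every degree in $G$ is $q+1$ or $q+2$, and $n\asymp q^3$. For the TTE,
\[
\lambda\asymp q^{3/2},\qquad
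\mathcal R_2\asymp\mathcal R_2^{\mathrm u}\asymp q/n.
\]
The overlap is large here, and the upper bound comes directly from Theorem~\ref{thm:main}.
\end{example}

Table~\ref{tab:rates} expresses these rates in terms of $n$. On $\mathcal Y_2$, the upper bound of \citet{khs} minimizes, over deleted vertex sets $S$, the sum of $|S|$ and the largest remaining eigenvalue, divided by $n$. In Examples~\ref{ex:affine} and~\ref{ex:flags} that bound is still of order $\lambda/n$.

\begin{table}[ht]
\centering
\caption{The eigenvalue guarantee and the minimax rate attained by SIS. The first row concerns unbiased estimators. The other two hold with or without that restriction.}
\label{tab:rates}
\begin{tabular}{lllcc}
\hline
Graph & Estimand & Outcomes & $\lambda/n$ & Minimax rate\\
\hline
Example~\ref{ex:affine} & DTE & $\mathcal Y_\infty$ & $n^{-5/8}$ & $n^{-7/8}$\\
Example~\ref{ex:affine} & DTE & $\mathcal Y_2$ & $n^{-5/8}$ & $n^{-3/4}$\\
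Example~\ref{ex:flags} & TTE & $\mathcal Y_2$ & $n^{-1/2}$ & $n^{-2/3}$\\
\hline
\end{tabular}
\end{table}

\subsection{Logarithmic gains on graphs without short cycles}

\begin{corollary}[Rates under a girth condition]
\label{cor:girth}
If $G$ has girth at least five, the DTE has an unbiased estimator under SIS with variance $O\big(\bar D/\{n\,\ell(\bar D)\}\big)$ on $\mathcal Y_\infty$, with no restriction on the maximum degree. If $G$ has girth at least seven and maximum degree $d$, the TTE has one with variance $O\big(d^2/\{n\,\ell(d)\}\big)$ on $\mathcal Y_2$.
\end{corollary}

On regular graphs of these girths, the corollary improves the rates $d/n$ and $d^2/n$ of \citet{kar} and \citet{cgd}. No larger gain is possible in Theorem~\ref{thm:main}. For all large $d$, there are $d$-regular graphs of arbitrarily large girth with $\alpha(G)=O(n\log d/d)$ \citep{bollobas}. On these graphs Theorem~\ref{thm:minimax} bounds the risk for the DTE below by order $d/(n\log d)$. Proposition~\ref{prop:plans} gives them plans with $k_i\asymp d$ and $\eta=d^{-1/4}$. Thus the logarithm in Theorem~\ref{thm:main} has the right order, and the second term of $\Psi$ cannot be dropped.

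\section{Discussion}
\label{sec:discussion}

The bounds separate two costs of interference. The first arises because observing a unit hides its conflicting units. Under bounded overlap, corrected weights reduce this cost to the square root of the degree, and no unbiased procedure does better. The second is the cost of fitting enough mutually compatible units into one assignment. We bound it through an ordering.

The results do not determine the minimax risk of every graph. The ordering term is necessary on some graphs, but we do not prove it necessary on each graph. The overlap $s$ is a maximum over pairs, so a few similar neighborhoods can weaken Theorem~\ref{thm:rates}. Optimizing $K$ in Theorem~\ref{thm:main} may still help in that case, as in Example~\ref{ex:flags}. We have not optimized constants, and the corrected weights can be negative. Variance estimation and limit theory for SIS remain to be developed.

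\appendix

\section{Proofs for Section~\ref{sec:design}}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Put
\[
a_i=1/k_i,\qquad B=A-K,\qquad \Lambda=e^{2L},\qquad \Gamma=L\Lambda=\frac1{8\sqrt\eta}.
\]
The matrices $A$ and $K$ have disjoint supports and zero diagonals. Condition (iii) says that, for every $y\in\mathbb R^n$,
\begin{equation}
\label{eq:op}
\sum_ta_t\Big(\sum_iy_iB_{it}\Big)^2\le\eta^2\sum_ik_iy_i^2.
\end{equation}
Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$, and put $r_t=p_t/(1-p_t)$. Given $\mathcal F_{t-1}$, the variable $\chi_t$ equals $1$ with probability $p_t$ and equals $-r_t$ otherwise. Its conditional mean is zero, and its conditional variance is
\[
r_t\le2p_t\le2\Gamma a_t\le1.
\]
Consequently
\[
g_i^{(t)}=\prod_{j\le t}(1-B_{ij}\chi_j)
\]
is a martingale with mean one. Since $1-\chi_j=(1-\xi_j)/(1-p_j)$, its final value is
\[
g_i:=g_i^{(n)}=b_i\prod_j(1+K_{ij}\chi_j).
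\]

\paragraph{Step 1: a one-step inequality.}
Drop the index $t$ and condition on the past. We claim that, for real $\beta$ and $J\ge0$,
\begin{equation}
\label{eq:onestep}
\E\{(1-\beta\chi)^2e^{-2J\chi}\}\le\exp\{r(|\beta|+2J)^2\}.
\end{equation}
Put $x=2(1+r)J$, so that $px=2rJ$. Because $\E(1-\beta\chi)^2=1+r\beta^2$, the left side equals
\[
e^{2rJ}\big\{1+r\beta^2-p(1-\beta)^2(1-e^{-x})\big\}.
\]
The inequalities $(1-\beta)^2\ge1-2|\beta|$ and $x-x^2/2\le1-e^{-x}\le x$ give
\[
(1-\beta)^2(1-e^{-x})\ge x-x^2/2-2|\beta|x.
\]
The left side of \eqref{eq:onestep} is therefore at most $\exp\{r\beta^2+px^2/2+2|\beta|px\}$. Finally, $px^2/2=2r(1+r)J^2\le4rJ^2$ and $2|\beta|px=4r|\beta|J$. This proves \eqref{eq:onestep}.

\paragraph{Step 2: second moments.}
We show that
\begin{equation}
\label{eq:second}
\E g_i^2\le2\Lambda.
\end{equation}
Fix $i$ and put $c_t=\sum_{u\in P_i}a_uA_{ut}$. Write $A=B+K$. Apply \eqref{eq:op} with $y_u=a_u\mathbf 1\{u\in P_i\}$ to the first part, and the triangle inequality with (ii) to the second. By (i),
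\begin{equation}
\label{eq:c}
\Big(\sum_ta_tc_t^2\Big)^{1/2}
\le\eta\Big(\sum_{u\in P_i}a_u\Big)^{1/2}+\eta\sum_{u\in P_i}a_u\le2\eta.
\end{equation}

Define the running selection probability of a unit $u$, and its total over the unvisited predecessors of $i$:
\[
p_u^{(t)}=La_u\min\Big\{\prod_{j\in P_u,\ j\le t}(1-\chi_j),\ \Lambda\Big\},
\qquad
Q_t=\sum_{u\in P_i,\ u>t}p_u^{(t)}.
\]
Then $p_t^{(t-1)}=p_t$, $Q_0\le L$, and $Q_n=0$. Each factor $1-\chi_t$ is either zero or at least one, so $p_u^{(t)}\le(1-A_{ut}\chi_t)p_u^{(t-1)}$. As $A_{ut}=1$ implies $u>t$, it follows that
\[
Q_t\le Q_{t-1}-A_{it}p_t-J_t\chi_t,
\qquad
J_t=\sum_{u\in P_i}A_{ut}\,p_u^{(t-1)}\in[0,\Gamma c_t].
\]
The variable $J_t$ is $\mathcal F_{t-1}$-measurable. For $\Phi_t=(g_i^{(t)})^2e^{2Q_t}$, inequality \eqref{eq:onestep} gives
\[
\E(\Phi_t\mid\mathcal F_{t-1})\le\Phi_{t-1}\exp\{-2A_{it}p_t+r_t(|B_{it}|+2J_t)^2\}.
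\]
Use $B_{it}^2=A_{it}+K_{it}^2$ and $r_t\le2p_t\le2\Gamma a_t$. The exponent is at most the nonrandom number
\[
2\Gamma a_t\big(K_{it}^2+4\Gamma|B_{it}|c_t+4\Gamma^2c_t^2\big).
\]
Conditions (i) and (ii) give $\sum_ta_tB_{it}^2\le2$. By \eqref{eq:c} and Cauchy--Schwarz, these numbers sum to at most
\[
2\Gamma\eta^2+16\sqrt2\,\Gamma^2\eta+32\Gamma^3\eta^2
\le\frac14+\frac{\sqrt2}4+\frac1{16}<\log2.
\]
Hence $\E g_i^2=\E\Phi_n\le2\Phi_0\le2\Lambda$.

\paragraph{Step 3: fluctuation due to blocking.}
Fix $y\in\mathbb R^n$. Orthogonality of martingale increments gives
\[
\Var\Big(\sum_iy_ig_i\Big)=\sum_t\E\Big\{r_t\Big(\sum_iy_iB_{it}g_i^{(t-1)}\Big)^2\Big\}.
\]
First replace $r_t$ by its nonrandom bound $2\Gamma a_t$. Then apply Jensen's inequality, using $g_i^{(t-1)}=\E(g_i\mid\mathcal F_{t-1})$. With \eqref{eq:op} and \eqref{eq:second}, this yields
\begin{equation}
\label{eq:gvar}
\begin{aligned}
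\Var\Big(\sum_iy_ig_i\Big)
&\le2\Gamma\,\E\sum_ta_t\Big(\sum_iy_ig_iB_{it}\Big)^2\\
&\le4\Gamma\Lambda\eta^2\sum_ik_iy_i^2
\le\frac1{16L}\sum_ik_iy_i^2.
\end{aligned}
\end{equation}

\paragraph{Step 4: fluctuation due to sampling.}
Put $\varepsilon_i=\xi_i/p_i-1$ if $p_i>0$, and $\varepsilon_i=0$ otherwise. Let $h_i=g_i\varepsilon_i$. If $p_i=0$ then $b_i=g_i=0$, so in all cases
\[
W_i=g_i+h_i.
\]
The process $h_i^{(t)}=g_i^{(t)}\varepsilon_i\mathbf 1\{t\ge i\}$ is a martingale with mean zero and final value $h_i$. This uses $B_{ii}=0$. In particular, $\E W_i=1$. Since $A_{it}=0$ for $t>i$, the increment of $\sum_iy_ih_i^{(t)}$ at time $t$ is
\begin{equation}
\label{eq:increment}
y_t\,g_t^{(t-1)}\varepsilon_t+\chi_t\sum_iy_iK_{it}h_i^{(t-1)}.
\end{equation}

To bound the first term, write $g_t^{(t-1)}=b_tw_t$, where $w_t=\prod_{j<t}(1+K_{tj}\chi_j)$. The variable $b_tw_t^2$ is a product of nonnegative factors, one for each $j<t$. Given $\mathcal F_{j-1}$, factor $j$ has mean $1+r_jK_{tj}^2\le\exp(2\Gamma a_jK_{tj}^2)$. Thus
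\[
\E(b_tw_t^2)\le e^{2\Gamma\eta^2}\le2.
\]
On $\{b_t>0\}$ we have
\[
\E(\varepsilon_t^2\mid\mathcal F_{t-1})\le\frac1{p_t}\le\frac{k_t}L\Big(\frac1{b_t}+\frac1\Lambda\Big).
\]
Together with \eqref{eq:second} and Jensen's inequality, this gives
\[
\E\big(g_t^{(t-1)}\varepsilon_t\big)^2\le\frac{k_t}L\Big\{\E(b_tw_t^2)+\frac{\E g_t^2}\Lambda\Big\}\le\frac{4k_t}L.
\]

Let $V$ be the least constant such that $\E(\sum_iy_ih_i)^2\le V\sum_ik_iy_i^2$ for all $y$. It is finite because the probability space is finite. Apply $(u+v)^2\le2u^2+2v^2$ to \eqref{eq:increment}, and then Jensen's inequality as in Step~3:
\begin{align*}
\E\Big(\sum_iy_ih_i\Big)^2
&\le\frac8L\sum_tk_ty_t^2+4\Gamma\sum_ta_t\,\E\Big(\sum_iy_iK_{it}h_i\Big)^2\\
&\le\frac8L\sum_tk_ty_t^2+4\Gamma V\sum_ik_iy_i^2\sum_ta_tK_{it}^2.
\end{align*}
By (ii), $V\le8/L+4\Gamma\eta^2V\le8/L+V/2$, so $V\le16/L$. Combining this with \eqref{eq:gvar} by the triangle inequality in $L^2$,
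\begin{equation}
\label{eq:Wvar}
\Var\Big(\sum_iy_iW_i\Big)\le\frac{(4+1/4)^2}L\sum_ik_iy_i^2\le\frac{19}L\sum_ik_iy_i^2.
\end{equation}
Since $L/k_i\le\Gamma\eta\le1$, it also follows that $\E W_i^2\le20k_i/L$.

\paragraph{Step 5: the two arms.}
Each ego reveals the outcome selected by $R_i$, and non-egos have weight zero. Therefore
\[
n\hat\tau=\sum_iW_i(y_i^+-y_i^-)+\sum_iW_iR_i(y_i^++y_i^-).
\]
The signs are independent of each other and of the weights. Hence $\E\hat\tau=\tau$, and
\begin{align*}
n^2\Var(\hat\tau)
&=\Var\Big(\sum_iW_i(y_i^+-y_i^-)\Big)+\sum_i(y_i^++y_i^-)^2\,\E W_i^2\\
&\le\frac{40}L\sum_ik_i\{(y_i^+)^2+(y_i^-)^2\}.
\end{align*}
It remains to bound $L$ from below. Since $e^{1/5}/10<1/8\le Le^{2L}$, we have $L\ge1/10$. Also $8L\le3eL\le e^{3L}$, so $\eta^{-1/2}=8Le^{2L}\le e^{5L}$. Thus $L\ge\ell(1/\eta)/10$. \qed

\subsection{Proofs of Lemma~\ref{lem:completion} and Proposition~\ref{prop:plans}}
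\label{app:completion}

\begin{proof}[Proof of Lemma~\ref{lem:completion}]
We may assume $\sigma>0$. Two distinct rows of $U$ share at most $s$ nonzero positions. By Cauchy--Schwarz,
\begin{align*}
\{(UU^\top)^2\}_{ii}
&=\|U_i\|^4+\sum_{u\ne i}\Big(\sum_jU_{ij}U_{uj}\Big)^2\\
&\le\sigma^2\|U_i\|^2+s\sum_jU_{ij}^2\sum_uU_{uj}^2
\le2s\sigma^2\|U_i\|^2.
\end{align*}
Set $\omega=\sqrt{2s}\,\sigma/\theta$. Split the singular value decomposition as $U=T+E$, where $E$ carries the singular values exceeding $\omega$. Then $\|T\|\le\omega$ and $EE^\top\preceq(UU^\top)^2/\omega^2$. Hence $\|E_i\|\le\theta\|U_i\|$ for each row. Since $\Omega$ is symmetric, the same argument applies to each column.

Starting from $U^{(0)}=U$, repeat this step. At stage $t$, split $U^{(t)}=T^{(t)}+E^{(t)}$ with $\theta^t\sigma$ in place of $\sigma$, and let $U^{(t+1)}$ be the restriction of $E^{(t)}$ to $\Omega$. By induction, all row and column norms of $U^{(t)}$ are at most $\theta^t\sigma$, and
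\[
\|T^{(t)}\|\le\theta^t\omega,\qquad
\|E_i^{(t)}\|\le\theta^{t+1}\|U_i\|.
\]
Put $X=\sum_{t\ge0}T^{(t)}$, so that $\|X\|\le2\omega$. On $\Omega$ we have $T^{(t)}=U^{(t)}-U^{(t+1)}$, and the series telescopes to $U$. Off $\Omega$ we have $T^{(t)}=-E^{(t)}$. Therefore
\[
\|X_i-U_i\|\le\sum_{t\ge0}\theta^{t+1}\|U_i\|\le2\theta\|U_i\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plans}]
Put $\eta=f^{-1/2}$. Because $i\in H_i$, the hypothesis forces $m_i\ge1$, so $k_i\ge f\ge1/\eta$. For $j\in P_i$ we have $k_j\ge\kappa_j\ge|P_i|$, which gives (i).

Let $U_{ij}=A_{ij}/\sqrt{k_ik_j}$. The squared norms of row $i$ and of column $i$ are each at most
\[
\sum_{j\in H_i}\frac1{k_ik_j}\le\frac1{32sf^2}=:\sigma^2.
\]
By (i), we also have $\|U_i\|^2\le1/k_i$. Apply Lemma~\ref{lem:completion} with $\theta=\eta/2$, and set
\[
K_{ij}=\sqrt{k_ik_j}\,(U_{ij}-X_{ij}).
\]
Then $K$ vanishes on $\Omega$, and $\sum_jK_{ij}^2/k_j=k_i\|U_i-X_i\|^2\le\eta^2$. This is (ii). The matrix in (iii) is $X$, and $\|X\|\le4\sqrt{2s}\,\sigma/\eta=1/(f\eta)=\eta$.
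\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}
\label{app:rates}

We exhibit one plan for each of the four terms and apply Theorem~\ref{thm:main}.

\emph{The term $\lambda$.} Use an ordering that attains $\kappa$, with $k_i=\lambda$, $K=0$, and $\eta=1$. Condition (i) holds because $|P_i|\le\kappa\le\lambda$. Condition (iii) holds because $A$ is nonnegative and entrywise dominated by the matrix that defines $\lambda$.

\emph{The term $\bar D$.} Order by decreasing $D_i$, with $k_i=D_i$, $K=0$, and $\eta=1$. Then $\sum_{j\in P_i}1/D_j\le|P_i|/D_i\le1$. Inequality \eqref{eq:op} follows from
\[
\sum_t\frac1{D_t}\Big(\sum_iy_iA_{it}\Big)^2\le\sum_t\sum_iA_{it}y_i^2\le\sum_iD_iy_i^2.
\]

\emph{The $\Psi$ terms.} For \eqref{eq:square}, use an ordering that attains $\kappa$, take $m_i=\sqrt\Delta$, and put $(x,y)=(\sqrt{s\Delta},\kappa)$. For \eqref{eq:bounded}, use an ordering that attains $\bar\kappa$, take
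\[
m_i=\sqrt{D_i}+\sum_{j\in H_i}D_j^{-1/2},
\]
and put $(x,y)=(\sqrt s\,\Dh,\bar\kappa)$. In the second case $\sum_{j\in H_i}1/m_j\le\sum_{j\in H_i}D_j^{-1/2}\le m_i$, and $\sum_im_i=2\sum_i\sqrt{D_i}$. Proposition~\ref{prop:plans} applies in both cases. On the respective outcome class it gives
\[
\Var(\hat\tau)\le\frac{CM^2}n\cdot\frac{y+fx}{\ell(f)}
\qquad\text{for every }f\ge1.
\]
With $f=\max\{1,y/x\}$, the last fraction is at most $2\Psi(x,y)$. \qed

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

\subsection{Upper bounds in Theorem~\ref{thm:minimax}}

The upper bounds in \eqref{eq:mm1} and \eqref{eq:mm2} are contained in Theorem~\ref{thm:rates}. For \eqref{eq:mm3}, let $S=\{i:D_i>\Delta_*\}$. Maximality of $\Delta_*$ gives $|S|<\sqrt{\Delta_*+1}$. Run SIS with only the units outside $S$ as candidate egos. Their induced conflict graph has neighborhoods of size at most $\Delta_*$, overlap at most $s$, and degeneracy at most $\kappa$. The proof of \eqref{eq:square} gives an unbiased estimator of $n^{-1}\sum_{i\notin S}(y_i^+-y_i^-)$ with variance at most $CM^2\Psi(\sqrt{s\Delta_*},\kappa)/n$. By Cauchy--Schwarz, its squared bias for $\tau$ is at most $4M^2|S|/n\le CM^2\sqrt{\Delta_*}/n$. \qed

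\subsection{Lower bounds for bounded outcomes}

Call a pair $x=(i,\pm)$ a \emph{cell}. Write $y_x$ for its outcome and $e_x=\pm1$ for its arm, so that $\tau=n^{-1}\sum_xe_xy_x$. Let $\mathcal N_x$ be the set of cells whose patterns are incompatible with that of $x$, and put $\nu_x=|\mathcal N_x|\ge1$. Then
\begin{equation}
\label{eq:nu}
\nu_{(i,+)}+\nu_{(i,-)}\ge D_i.
\end{equation}
Fix a design, and let $\rho_x$ be the probability that it reveals cell $x$. In all tables below, potential outcomes outside the cells are zero. Let $T$ be an unbiased estimator with worst-case variance $\mathcal V<\infty$ on $\mathcal Y_\infty$. We bound $\mathcal V$ in two ways.

\paragraph{Rarely revealed cells.}
This is the argument of \citet{gj}; see also \citet{ka}. Let $y_x=Me_x\zeta_x$, with independent fair signs $\zeta_x$. Holding the randomness of the design fixed, put $T_x=\E_\zeta(T\zeta_x)$. Then $T_x=0$ when $x$ is hidden, and unbiasedness gives $\E T_x=M/n$. Hence $\rho_x>0$, and Cauchy--Schwarz gives $\Var(T_x)\ge(M/n)^2(1/\rho_x-1)$. By Bessel's inequality,
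\[
\E_\zeta(T-\tau)^2\ge\sum_x(T_x-M/n)^2.
\]
The two cells of a unit are incompatible, so $1/\rho_{(i,+)}+1/\rho_{(i,-)}\ge4$. Averaging over the design,
\begin{equation}
\label{eq:rare}
\mathcal V\ge\frac{M^2}{n^2}\sum_x\Big(\frac1{\rho_x}-1\Big)\ge\frac{M^2}{2n^2}\sum_x\frac1{\rho_x}.
\end{equation}
For the DTE, the units that reveal $y_i^+$ form an independent set of $G$. Thus $\sum_i\rho_{(i,+)}\le\alpha(G)$, and \eqref{eq:rare} with Cauchy--Schwarz gives $\mathcal V\ge M^2/\{2\alpha(G)\}$.

\paragraph{Frequently revealed cells.}
We use signs of Gaussian sums, as in the proof of Grothendieck's inequality by \citet{rietz}. Attach an independent standard normal variable $\gamma_u$ to each cell $u$, and set
\[
y_x=Me_x\operatorname{sign}\Big(\sum_{u\in\mathcal N_x}\gamma_u\Big).
\]
For $u\in\mathcal N_x$, the expectation of $\gamma_u$ times this sign is $\sqrt{2/(\pi\nu_x)}$. Therefore
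\[
\E_\gamma(\tau\gamma_u)=\frac Mn\sqrt{\frac2\pi}\,v_u,
\qquad
v_u=\sum_{x\in\mathcal N_u}\nu_x^{-1/2}.
\]
Fix the randomness of the design. If $u$ is revealed, every cell whose value involves $\gamma_u$ is hidden. So $T$ does not depend on $\gamma_u$, and $\E_\gamma(T\gamma_u)=0$. Apply Bessel's inequality to $\tau-T$ and the variables $\gamma_u$ of the revealed cells. Averaging over the design gives
\begin{equation}
\label{eq:frequent}
\mathcal V\ge\frac{2M^2}{\pi n^2}\sum_u\rho_uv_u^2.
\end{equation}

Take the geometric mean of \eqref{eq:rare} and \eqref{eq:frequent}. By Cauchy--Schwarz and \eqref{eq:nu},
\[
\mathcal V\ge\frac{M^2}{\sqrt\pi\,n^2}\sum_uv_u
=\frac{M^2}{\sqrt\pi\,n^2}\sum_x\sqrt{\nu_x}
\ge\frac{M^2}{2n^2}\sum_i\sqrt{D_i}.
\]
This is the lower bound in \eqref{eq:mm1}. \qed

\subsection{Lower bounds for bounded mean square}

For a nonempty set $J$ of cells, consider the two tables
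\[
y_x=\pm Me_x\sqrt{n/|J|}\;\mathbf 1\{x\in J\}.
\]
Both lie in $\mathcal Y_2$, and their effects are $\pm\delta$, where $\delta^2=M^2|J|/n$. Let $\phi$ be the probability that all cells of $J$ are hidden. On that event the two tables give the same data, so every estimator has risk at least $\phi\delta^2$ on one of them.

For an unbiased estimator, the difference of its values under the two tables has mean $2\delta$ and vanishes with probability at least $\phi$. Hence $\phi<1$, and the difference has variance at least $4\delta^2\phi/(1-\phi)$. One of the two tables therefore gives variance at least $\delta^2\phi/(1-\phi)$.

To prove \eqref{eq:mm2}, use \eqref{eq:nu} to choose a cell $x$ with $\nu_x\ge\Delta/2$. For $J=\{x\}$ we have $\phi=1-\rho_x$, and for $J=\mathcal N_x$ we have $\phi\ge\rho_x$. The worst-case variance is thus at least
\[
\frac{M^2}n\max\Big\{\frac{1-\rho_x}{\rho_x},\ \frac{\nu_x\rho_x}{1-\rho_x}\Big\}
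\ge\frac{M^2\sqrt{\nu_x}}n\ge\frac{M^2\sqrt\Delta}{2n}.
\]

To prove \eqref{eq:mm3}, choose $m=\lceil\sqrt{\Delta_*}\rceil\le2\sqrt{\Delta_*}$ cells with $\nu_x\ge\Delta_*/2$. If one of them has $\rho_x\ge1/(2m)$, then $J=\mathcal N_x$ gives risk at least $M^2\sqrt{\Delta_*}/(8n)$. Otherwise all $m$ cells are hidden together with probability at least $1/2$. Taking them as $J$ gives risk at least $M^2m/(2n)$. \qed

\section{Calculations for Section~\ref{sec:implications}}
\label{app:examples}

We use the following fact. A bipartite graph with $e$ edges and sides of sizes $n_1,n_2$ has largest eigenvalue at least $e/\sqrt{n_1n_2}$, with equality if it is biregular.

\subsection{Examples~\ref{ex:influencers} and~\ref{ex:affine}}

In Example~\ref{ex:influencers}, counting edges shows that there are at most $d^{-1/2}$ influencers per follower. With influencers first, $\kappa_j\le d$ for influencers and $\kappa_j=0$ for followers. Hence $\bar\kappa\le\sqrt d$. Followers make up at least half of the population, and $\bar D\le2d+1$. Thus $\sqrt d/2\le\Dh\le\sqrt{2d+1}$, and Corollary~\ref{cor:exact} applies. The eigenvalue fact gives $\lambda\ge d^{5/4}$.

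In Example~\ref{ex:affine}, there are $q^3$ points of degree $q^2+q+1$ and $q^2(q^2+q+1)$ lines of degree $q$. The graph is bipartite and has no four-cycle, so $s=2$. Placing the points first gives $\kappa\le q$ and $\bar\kappa\le1$. Moreover, $\Delta=\Delta_*=q^2+q+2$, $\Dh\asymp\sqrt q$, and $\lambda\asymp q^{3/2}$. All three parts of Corollary~\ref{cor:exact} apply.

\subsection{Example~\ref{ex:flags}}

Put $t=q+1$. In $H$, each copy of a line is joined to the $t$ points of that line, and each point is joined to $t^2$ line copies. This biregular subgraph has largest eigenvalue $t^{3/2}$. The remaining edges of $H$ are the edges of $G$, the edges between copies of one line, and the edges between incident pairs that share a point or a line. They form a graph of maximum degree at most $3t$. Hence $\lambda\asymp q^{3/2}$.

Place the points first, so that $|P_i|\le3t$ for every $i$. Put $c=t/q^2\le1$. Set $K_{ij}=c$ if $i$ is a copy of a line and $j$ is a point not on that line, and set $K_{ij}=0$ otherwise. Every row of $K$ has squared norm at most $q^2c^2\le9/4$.

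Let $F$ be the line--point incidence matrix and $\mathbf J$ the all-ones matrix, so that $F^\top F=qI+\mathbf J$. The block of $A-K$ between line copies and points consists of $t$ stacked copies of $(1+c)F-c\mathbf J$. That matrix annihilates the constant vector, and its other singular values equal $(1+c)\sqrt q$. The block therefore has norm at most $2t$. The rest of $A-K$ has norm at most $3t$. So the costs $k_i=5t$ give a $1$-plan, and Theorem~\ref{thm:main} gives variance $O(q/n)$ on $\mathcal Y_2$.

The $q^2+q+1$ points each have $D_i\ge t^2$. Thus $\Delta_*\ge t^2$, and \eqref{eq:mm3} gives the matching lower bound.

\subsection{Effect of deleting vertices}

\citet{khs} work with the incompatibility graph on cells. It contains the point--line graph of Example~\ref{ex:affine}, which has order $q^5$ edges, or the point--copy graph of Example~\ref{ex:flags}, which has order $q^4$ edges. Deleting at most $q^{3/2}$ vertices removes $O(q^{7/2})$ of these edges. By the eigenvalue fact, the remaining eigenvalue is still of order $q^{3/2}$. Deleting more vertices makes the penalty $|S|$ exceed $q^{3/2}$.

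\subsection{Proof of Corollary~\ref{cor:girth}}

For the DTE, girth at least five gives $s\le2$. Use \eqref{eq:bounded} with $\Dh\le\bar D^{1/2}$, $\bar\kappa\le\bar D$, and the monotonicity of $\Psi$.

For the TTE, $H_i$ is the ball of radius two about $i$ in $G$. Fix $j\ne i$. At most one neighbor of $i$ lies within distance one of $j$, since two would create a cycle of length at most four. Every other $u\in N_i$ has at most one neighbor in $H_j$. Indeed, two such neighbors would give two distinct paths of length at most three from $u$ to $j$, and hence a cycle of length at most six. Counting $i$, its neighbors, and their neighbors gives $|H_i\cap H_j|\le3d+1$. Since $\Delta\le d^2+1$ and $\kappa\le d^2$, the bound \eqref{eq:square} is at most
\[
\frac Cn\,\Psi(Cd^{3/2},d^2)=O\Big(\frac{d^2}{n\,\ell(d)}\Big).
\]
This completes the proof. \qed

\end{document}
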